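# On the asymptotically best reparametrization of the Gibbs sampler in regular two-level models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far reparametrization can accelerate the two-component Gibbs sampler in a regular, correctly specified two-level model as the number $c$ of iid groups grows. The reparametrization may be nonlinear, may mix the groups, and may use a designated part of each group's data freely. We require that an update of the latent variables be describable with $o(\sqrt c)$ further bits. Every such sampler has convergence rate at least $\rho^*-o_P(1)$, where $\rho^*$ is found by projecting the complete-data score onto the Neyman-orthogonal functions. Smooth groupwise reparametrizations come arbitrarily close to $\rho^*$ in limiting rate from warm starts. For general updates, the order $\sqrt c$ is sharp up to logarithmic factors. In a Poisson mixed model, an update-efficient nonlinear parametrization can have limiting rate near 0 while every smooth groupwise affine one that ignores the responses has limiting rate near 1.

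*Keywords:* Convergence rate; Hierarchical model; Markov chain; Neyman orthogonality; Parametrization

## 1. Introduction

The choice of parametrization often decides whether a Gibbs sampler for a hierarchical model is usable (Gelfand et al., 1995; Roberts and Sahu, 1997; Papaspiliopoulos et al., 2007; Yu and Meng, 2011). Román et al. (2014) identified transformations that cannot help: those acting within the components of the sampler leave its rate unchanged. We ask how much can be gained from the others. The one-way model, which they also use, shows what is at stake.

Suppose that

$$Y_{ij}=X_i+\epsilon_{ij},\qquad i=1,\dots,c,\quad j=1,\dots,m, \tag{1}$$

with independent $X_i\sim \mathrm N(\mu,\sigma^2)$ and $\epsilon_{ij}\sim \mathrm N(0,\sigma_e^2)$. Put $\beta=\sigma_e^2/(\sigma_e^2+m\sigma^2)$. With known variances and a flat prior, the centered sampler, which alternates between $\mu$ and the $X_i$, has rate $\beta$. The non-centered sampler uses $X_i-\mu$ and has rate $1-\beta$. The partially non-centered sampler uses $X_i-\beta\mu$ and has rate 0 (Papaspiliopoulos et al., 2003). Thus a transformation that never looks at the responses produces independent draws.

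One might hope that every model has such a parametrization, provided that enough nonlinear transformations are searched. This fails already in (1). If $m\ge2$ and $(\mu,\sigma^2,\sigma_e^2)$ is unknown and updated as one component, the best limiting rate in the large class defined below is $\beta^2+(1-\beta^2)/m$. In other models, the nonlinear search improves the limiting rate from nearly 1 to nearly 0.

Both facts follow from one formula. Consider $c$ iid groups $(W_i,X_i,Y_i)$ with a common parameter $\theta$. The variable $X_i$ is latent. The data are split into a part $W_i$ that the parametrization may use freely, such as covariates or a summary of the responses, and the remainder $Y_i$. Call a smooth function $\varphi(w,x,y)$ *Neyman orthogonal* if

$$E\{\nabla_x\varphi(W,X,Y)\mid W,X\}=0.$$

Project the complete-data score onto the closed space of such functions. Let $J^*$ be the covariance matrix of the projection, let $I$ be the observed-data Fisher information, and put

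$$\rho^*=1-\lambda_{\min}\big((J^*)^{-1}I\big). \tag{2}$$

Under regularity conditions, we show that $\rho^*$ is the infimum of the limiting rates, as $c\to\infty$, of all *frugal* reparametrizations. These are the ones whose updates of the latent variables draw only $o(\sqrt c)$ bits from $Y$. They include every reparametrization that ignores $Y$ and is Lipschitz in $\theta$ with constant $\exp\{o(\sqrt c)\}$, whether or not it is invertible or acts group by group. The lower bound rests on a conservation law: a frugal update cannot change a Neyman-orthogonal sum on the scale $\sqrt c$. The law also constrains frugal joint Metropolis updates and interweaving strategies.

For a *given* regular parametrization, the limiting rate is known to be the largest fraction of missing information (Sahu and Roberts, 1999; Kamatani, 2014; Ascolani and Zanella, 2024). Meng and van Dyk (1999) minimize the augmented information over a chosen family indexed by a working parameter, and Liu and Wu (1999) prove an optimality result for parameter expansion with a given group. Zanella and Roberts (2021) optimize centering in Gaussian multilevel models with known variances. Papaspiliopoulos et al. (2007) point out that neither centering nor non-centering is optimal in general. We know of no earlier published bound that covers all smooth parametrizations at once. The orthogonality condition goes back to Neyman (1959), with the latent variable here in the role of his nuisance parameter.

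Section 2 gives the setting and three preliminary results. Section 3 contains the main theorem, its proof, and applications to finite mixtures, location models, model (1) and a Poisson mixed model.

## 2. Background and preliminary results

### 2.1. The model

Let $\Theta\subset\mathbb R^k$ be open. Given $\theta\in\Theta$, the groups are iid with a strictly positive, jointly measurable density $f_\theta(w,x,y)$ with respect to $\lambda(dw)\,dx\,\lambda_w(dy)$. The latent space $\mathsf X$ is either $\mathbb R^d$ with Lebesgue measure, or a finite set with counting measure and distance 1 between distinct points. The observations $O_i=(W_i,Y_i)$ take values in standard Borel spaces and are generated under $\theta_0\in\Theta$. Letters without subscripts denote all $c$ groups when we discuss samplers, and a single group in expectations under $f=f_{\theta_0}$.

Write $f(w,x,y)=p(w,x)q(y|w,x)$, where $q$ is the conditional density of $Y$. Let $E_x$ denote expectation under $q(\cdot|w,x)$, with $w$ suppressed, and put

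$$H_w(x,x')^2=1-\int\{q(y|w,x)q(y|w,x')\}^{1/2}\lambda_w(dy).$$

We call the model *regular* if the following conditions hold.

**(A1)** The family $f_\theta$ is differentiable in quadratic mean at $\theta_0$, with score $S$ and information $J=ESS^T$. The matrix $I=\operatorname{Var}E(S|O)$ is nonsingular.

**(A2)** The prior has a possibly improper density that is continuous and positive at $\theta_0$. The posterior is proper with probability tending to one, and its mass on $\{\sqrt c\,|\theta-\theta_0|>M_c\}$ tends to zero in probability whenever $M_c\to\infty$.

**(A3)** $E(\log q)^2<\infty$. For each $w$ and each bounded $B\subset\mathsf X$, the ratio $H_w(x,x')/\min(|x-x'|,1)$ is bounded away from zero over $x\in B$ and $x'\ne x$.

**(A4)** (Required only when $\mathsf X=\mathbb R^d$.) The functions $p$ and $q$ are $C^1$ in $x$, and $x\mapsto f(\cdot,x,\cdot)^{1/2}$ is $C^1$ as a map into $L^2$. For each $w$, the map $x\mapsto q(\cdot|w,x)$ is $C^3$ into $L^1(\lambda_w)$. With $\ell=\nabla_x\log q$, the matrix $\iota=E_x\ell\ell^T$ is positive definite and continuous in $x$. For some $\eta>0$,

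$$E\Big\{\operatorname{tr}\iota^{-1}+|X|^\eta+\sup_{|z|\le\eta}|\ell(W,X+z,Y)|\Big\}<\infty.$$

The first two are the usual Bernstein–von Mises conditions. The last two say that $Y_i$ is a smooth, identifiable, noisy measurement of $X_i$. For example, (A3) and (A4) hold in logistic and Poisson regression with normal random intercepts when the covariates and group sizes are bounded. We ignore the vanishing event on which the posterior is improper.

When $\mathsf X=\mathbb R^d$, let $\mathcal V$ be the space of finite sums of vector fields $1_F(w)v(x)$, with $F$ measurable and $v\in C_c^\infty(\mathbb R^d;\mathbb R^d)$. Define

$$Av=\frac{\operatorname{div}_x(fv)}f=\frac{\operatorname{div}_x(pv)}p+v^T\ell,\qquad \mathcal N=(A\mathcal V)^\perp\subset L^2(f).$$

For sufficiently regular $\varphi$, integration by parts gives $E(\varphi Av)=-E(v^T\nabla_x\varphi)$. Thus membership of $\mathcal N$ is the weak form of Neyman orthogonality. When $\mathsf X$ is finite, put $\mathcal N=L^2(f)$.

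Let $S^*$ be the componentwise projection of $S$ onto $\mathcal N$. Put $J^*=ES^*S^{*T}$, and define $\rho^*$ by (2). Since $E(Av|O)=0$, we have $E(S^*|O)=E(S|O)$. Hence $I\le J^*\le J$ and $0\le\rho^*<1$.

### 2.2. Samplers and their rates

Let $\pi_c$ be the posterior law of $(\theta,X)$. A *move* is a Markov kernel $R_c$, depending measurably on the data, that leaves $\pi_c$ invariant. The associated sampler first draws $X$ given $(\theta,O)$ and then applies $R_c$ to obtain $(\theta',X')$. The successive values of $\theta$ form a Markov chain, whose kernel we call $K_c$. A move is *positive* if it is self-adjoint and nonnegative on $L^2(\pi_c)$.

Write $(\theta',X')$ as a function of $(\theta,X,O)$ and an independent random seed $\omega$.

**Definition.** The moves have *budget* $b_c$ if there are lists $\mathcal L_c(\theta,X,W,\omega)$ of at most $e^{b_c}$ points of $\mathsf X^c$, measurable in the indicated arguments, such that in stationarity

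$$\Pr\Big(\max_i|X_i'-\xi_i|\le 1/c\ \text{ for some }\xi\in\mathcal L_c\Big)\to1.$$

They are *frugal* if they have budget $o(\sqrt c)$.

The list is drawn up without seeing $Y$. The choice from the list, and the choice of $\theta'$, may use all the data.

Reparametrizations fit this scheme as follows. As in Papaspiliopoulos et al. (2007), let $X=h(\theta,U,W)$, where the random element $U$ is independent of $Y$ given $(\theta,X,W)$. The Gibbs sampler for $(\theta,U)$ corresponds to the move that draws $U$ given $(\theta,X,W)$, draws $\theta'$ given $(U,O)$, and sets $X'=h(\theta',U,W)$. This move is positive, because its input and output are conditionally iid given $(U,O)$.

By (A2), $\theta'$ lies in the ball of radius $c^{-1/3}$ about $\theta$ with probability tending to one. Suppose that, with probability tending to one, $h(\cdot,U,W)$ is Lipschitz on this ball with constant $\exp\{o(\sqrt c)\}$. Then the image of a fine grid is a suitable list, and the move is frugal. The same is true if $h(\cdot,U,W)$ takes only $\exp\{o(\sqrt c)\}$ values on the ball. By taking unions of lists, we may also let $h$ be tuned by $o(\sqrt c)$ bits computed from $Y$. A Metropolis–Hastings move whose proposal ignores $Y$ is frugal too, with a list of length two.

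Let $\pi$ be the $\theta$-marginal of $\pi_c$. As in Román et al. (2014), the $L^1$-rate is

$$\rho_c=\sup_\nu\limsup_{n\to\infty}\|\nu K_c^n-\pi\|_{\rm TV}^{1/n},$$

where $\nu$ ranges over laws with $d\nu/d\pi\in L^2(\pi)$. They show that, for a Gibbs sampler, this is also the rate of the joint chain. To describe the bulk of the posterior, put $\delta_c(n)=\sup_{\nu\le2\pi}\|\nu K_c^n-\pi\|_{\rm TV}$ and

$$\rho_-=\liminf_{n\to\infty}\Big\{\liminf_{c\to\infty}E\delta_c(n)\Big\}^{1/n}.$$

If the same value results from using upper limits, we call it the *limiting rate*.

For $g$ with $\pi g=0$ and $|g|\le1$, let $\alpha(g)=\langle g,K_cg\rangle/\|g\|^2$ be the lag-one autocorrelation. If $K_c$ is reversible and $n$ is even, the spectral theorem and Jensen's inequality give, for $\nu=(1+g)\pi$,

$$\|\nu K_c^n-\pi\|_{\rm TV}\ge\tfrac12\langle g,K_c^ng\rangle\ge\tfrac12\|g\|^2\alpha(g)^n. \tag{3}$$

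The left side is nonincreasing in $n$, so this bounds both kinds of rate from below.

### 2.3. Preliminary results

The first two results are standard in substance (van der Vaart, 1998, Chapters 6, 7 and 10; Kamatani, 2014). Write

$$G_c(\varphi)=c^{-1/2}\sum_{i=1}^c\varphi(W_i,X_i,Y_i),\qquad \tilde\varphi=\varphi-E(\varphi|O),$$

and put $t=\sqrt c(\theta-\theta_0)$, $\hat t=I^{-1}G_c(E(S|O))$ and $\tau=t-\hat t$. Let $P_c$ be the law of $(O,t,X)$ when $(\theta,X)$ is drawn from the posterior. Let $Q_c$ be the law under which the groups are iid from $f$ and $t$ is an independent standard normal vector.

**Lemma 1.** *Assume (A1) and (A2).*

*(i) The densities $dP_c/dQ_c$ are uniformly integrable. In particular, $P_c$ is contiguous to $Q_c$.*

*(ii) In $P_c$-probability, the total variation distance between the law of $t$ given $(X,O)$ and $\mathrm N(J^{-1}G_c(S),J^{-1})$ tends to zero.*

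*(iii) Let $\varphi$ be $S$ or $S^*$. Put $J_\varphi=E\varphi\varphi^T$ and $Z_c=J_\varphi^{-1}G_c(\varphi)-\hat t$. The posterior law of $(\tau,Z_c)$ converges weakly, in probability, to that of $(Z+V,Z)$, where $Z\sim\mathrm N(0,I^{-1}-J_\varphi^{-1})$ and $V\sim\mathrm N(0,J_\varphi^{-1})$ are independent.*

**Proof.** The observed-data model is differentiable in quadratic mean with score $E(S|O)$ (Le Cam and Yang, 1988). For fixed $t$, the complete-data and observed-data likelihood ratios against $\theta_0$ therefore satisfy

$$\log L_c(t)=t^TG_c(S)-\tfrac12t^TJt+o_P(1),\qquad \log L_c^{o}(t)=t^TI\hat t-\tfrac12t^TIt+o_P(1)$$

under $Q_c$. Both ratios have mean one and are uniformly integrable. Restrict to events on which $G_c(S)$ and $\hat t$ are bounded, and apply dominated convergence in $t$. This shows that the exponentiated expansions hold in $L^1(dt)$ on every ball, in probability. With (A2), it follows that the posterior density $\pi(t|O)$ is within $o_P(1)$ in $L^1(dt)$ of the $\mathrm N(\hat t,I^{-1})$ density, which we write as $\mathrm n_{\hat t}(t)$.

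Let $\mathrm n$ be the standard normal density. In $Q_c$-probability,

$$\frac{dP_c}{dQ_c}=\frac{\pi(t|O)L_c(t)}{\mathrm n(t)L_c^o(t)}
=\frac{\mathrm n_{\hat t}(t)}{\mathrm n(t)}\exp\Big\{t^TG_c(\tilde S)-\tfrac12t^T(J-I)t\Big\}+o_P(1). \tag{4}$$

The vector $G_c(\tilde S)$ is asymptotically $\mathrm N(0,J-I)$ and independent of $(t,\hat t)$. So (4) converges in law to a variable with mean one, which proves (i).

By contiguity, the local $L^1(dt)$ expansion of $L_c$ and the tightness of $G_c(S)$ also hold under $P_c$. Moreover, $P_c(|t|>M\mid X,O)$ has mean $P_c(|t|>M)$, which is small for large $M$ and $c$. This proves (ii).

For (iii), note that $E\tilde\varphi\tilde\varphi^T=E\tilde\varphi\tilde S^T=J_\varphi-I=:\Sigma$. Under $Q_c$, the law of $(G_c(\tilde\varphi),G_c(\tilde S))$ given $O$ converges to the corresponding centered normal law. Indeed, the law of large numbers supplies both the conditional covariances and Lindeberg's condition.

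The posterior mean of a bounded continuous function of $(\tau,Z_c)$ is its conditional $Q_c$-mean weighted by (4). By (i), we may truncate the weight, pass to the normal limit uniformly for $(t,\hat t)$ in compact sets, and remove the truncation. In the limit, $\tau\sim\mathrm N(0,I^{-1})$, and the exponential weight makes $G_c(\tilde\varphi)$ conditionally $\mathrm N(\Sigma t,\Sigma)$. Since $G_c(\varphi)=I\hat t+G_c(\tilde\varphi)$, the limit of $Z_c$ is

$$Z=J_\varphi^{-1}(\Sigma\tau+\Sigma^{1/2}\zeta),$$

with $\zeta$ an independent standard normal vector. Both $\operatorname{Var}Z$ and $\operatorname{Cov}(Z,\tau)$ equal $I^{-1}-J_\varphi^{-1}$, as required. $\square$

**Proposition 1.** *Under (A1) and (A2), the Gibbs sampler for $(\theta,X)$ has limiting rate $1-\lambda_{\min}(J^{-1}I)$.*

**Proof.** Two successive stationary values of $\tau$ are conditionally iid given $(X,O)$. Apply Lemma 1(ii), Lemma 1(iii) with $\varphi=S$, and Scheffé's lemma. Their joint law given $O$ converges in total variation, in probability, to that of $(Z+V,Z+V')$, where $V'$ is an independent copy of $V$. By induction, the same holds for paths of any fixed length (see the proof of Lemma 3 in Kamatani, 2014).

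Now $\delta_c(n)$ is the supremum of $|E\{g(\tau_0)1_B(\tau_n)\mid O\}|$ over sets $B$ and centered $g$ with $|g|\le1$. This supremum is continuous in total variation. Hence $\delta_c(n)$ converges in probability to its analogue $\delta(n)$ for the Gibbs sampler on the normal pair $(Z+V,Z)$.

The marginal operator of that sampler has norm equal to the largest squared canonical correlation (Liu et al., 1994), which is $\varrho=1-\lambda_{\min}(J^{-1}I)$. Thus $\delta(n)\le\varrho^n$. Inequality (3) and the density of bounded functions give $\delta(n)^{1/n}\to\varrho$. $\square$

Call a bounded function $\varphi$ *tame* if there is a constant $C$ such that, for all $w,x,x',y$,

$$\begin{aligned}
|\varphi(w,x',y)-\varphi(w,x,y)|&\le C\min\{H_w(x,x'),|x-x'|\},\\
|E_x\{\varphi(w,x',Y)-\varphi(w,x,Y)\}|&\le CH_w(x,x')^2.
\end{aligned}\tag{5}$$

**Lemma 2.** *Under (A3) and (A4), every element of $\mathcal N$ is an $L^2(f)$ limit of tame functions.*

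**Proof.** If $\mathsf X$ is finite, a bounded function is tame as soon as it vanishes for those $w$ with $\min_{x\ne x'}H_w(x,x')<1/M$, for some $M$. Such functions are dense. So let $\mathsf X=\mathbb R^d$. We first fix a value of $w$ with $\int p\operatorname{tr}\iota^{-1}dx<\infty$ and suppress it.

*Step 1: the structure of $\mathcal N$.* Let $\varphi\in L^2$ and $\psi(x)=E_x\varphi$. Orthogonality to $Av$ reads

$$\int\{\psi\operatorname{div}(pv)+p\,v^TE_x(\varphi\ell)\}\,dx=0.$$

Since $p$ is positive and $C^1$, this holds for all $v$ exactly when $\nabla\psi=E_x(\varphi\ell)$ in the sense of distributions. Equivalently,

$$\varphi=\psi^\sharp+r,\qquad \psi^\sharp=\psi+\ell^T\iota^{-1}\nabla\psi,\qquad E_xr=0,\quad E_x(r\ell)=0. \tag{6}$$

The two terms are orthogonal, and $\|\psi^\sharp\|^2=\int(\psi^2+\nabla\psi^T\iota^{-1}\nabla\psi)\,p\,dx$.

In this norm, $\psi$ can be approximated from $C_c^\infty$. First truncate its values. Then multiply by a smooth cutoff $\chi(x/M)$, whose gradient contributes $O(M^{-2})\int p\operatorname{tr}\iota^{-1}dx$. Finally, mollify. We can also restrict $r$ to a large ball. It therefore suffices to approximate functions (6) that vanish outside an open ball $B$ and have $\psi\in C_c^\infty(B)$.

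*Step 2: bounded approximants.* Let $g_1,g_2,\dots$ be the indicators of a countable algebra generating the $\sigma$-field for $y$. Put

$$\bar g_j=g_j-E_xg_j,\qquad m_j(x)=\nabla E_xg_j=E_x(\bar g_j\ell).$$

The $m_j$ are $C^2$. They span $\mathbb R^d$ at each $x$, because $\iota$ is nonsingular. By compactness, $\Gamma=\sum_{j\le n_0}m_jm_j^T$ is invertible throughout $\bar B$ for some $n_0$.

Finite sums $\sum a_j(x)g_j(y)$ with $a_j\in C_c^\infty(B)$ are dense among the $L^2$ functions that vanish outside $B$, and conditional centering is a contraction. So $\varphi$ is a limit of functions $\varphi_0=\psi+\sum a_j\bar g_j$. The defect of $\varphi_0$ is

$$e=E_x\nabla_x\varphi_0=\nabla\psi-\sum a_jm_j=E_x\{(\varphi-\varphi_0)\ell\}.$$

It tends to zero in $L^2(p)$, since $\iota$ is bounded on $B$. Hence the corrected functions

$$\varphi_1=\varphi_0+\sum_{j\le n_0}(m_j^T\Gamma^{-1}e)\,\bar g_j \tag{7}$$

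also converge to $\varphi$. They satisfy $E_x\nabla_x\varphi_1=e-\Gamma\Gamma^{-1}e=0$.

Each $\varphi_1$ is bounded, together with its first two $x$-derivatives, uniformly in $y$. By Taylor's theorem, the left sides of (5) are bounded by multiples of $\min(|x-x'|,1)$ and of its square, respectively. Both vanish unless $x$ or $x'$ lies in $B$. Thus (A3) and the symmetry of $H_w$ give (5) for this $w$.

*Step 3: dependence on $w$.* We may restrict $B$ to centered balls of integer radius, and $\psi$ and the $a_j$ to a countable $C^1$-dense subset of $C_c^\infty(B)$. Then (7) yields a countable family of jointly measurable functions, where we use the zero function for those $w$ at which $\Gamma$ is not invertible on $\bar B$. Each member is bounded and satisfies (5), with a finite constant depending measurably on $w$.

Let $\varphi\in\mathcal N$. Testing against $1_F(w)v(x)$ for countably many $v$ shows that Step 1 applies to $\varphi(w,\cdot,\cdot)$ for almost every $w$. For each such $w$, choose the first member of the family within $\varepsilon$ of it in conditional $L^2$ norm. Use zero for the other $w$, and wherever the constant exceeds $M$. For large $M$, the resulting function is tame and within $2\varepsilon$ of $\varphi$. $\square$

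## 3. The main result and its applications

### 3.1. The optimal rate

**Theorem 1.** *Assume (A1)–(A4), and let $\varepsilon>0$. In (a) and (b), let $R_c$ be a frugal move or a composition of a fixed number of frugal moves.*

*(a) If $R_c$ is positive, as it is for a reparametrized Gibbs sampler, then $\Pr(\rho_c\ge\rho^*-\varepsilon)\to1$ and $\rho_-\ge\rho^*$.*

*(b) If $R_c$ is reversible, the same statements hold with $2\rho^*-1$ in place of $\rho^*$. Even without reversibility, with probability tending to one some bounded function of $\theta$ has lag-one autocorrelation at least $2\rho^*-1-\varepsilon$.*

*(c) Some frugal reparametrization $X_i=h_\theta(W_i,U_i)$ has limiting rate at most $\rho^*+\varepsilon$. Here $h_\theta(w,\cdot)$ is a smooth bijection depending on neither $Y$ nor $c$. If (A1)–(A4) hold at every $\theta_0$, then, given any probability measure on $\Theta$, one such reparametrization works for all $\theta_0$ outside a set of measure at most $\varepsilon$.*

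*(d) There are positive moves with budget $\sqrt c\,(\log c)^2$ for which $\rho_c=0$.*

Part (c) concerns the limiting rate only. The rate $\rho_c$ also depends on the far tails of the posterior, which (A1)–(A4) do not control. The theorem counts iterations, and the conditional distributions in (c) need not have standard forms.

The key to (a) and (b) is the following conservation law.

**Proposition 2.** *Assume (A1)–(A4). If a frugal move takes a stationary state $(\theta,X)$ to $(\theta',X')$, then for every $\varphi\in\mathcal N$,*

$$\sum_{i=1}^c\{\varphi(W_i,X_i',Y_i)-\varphi(W_i,X_i,Y_i)\}=o_P(\sqrt c). \tag{8}$$

**Proof.** We use throughout that $(O,X')$ and $(O,X)$ have the same law.

The functions satisfying (8) form a closed subspace of $L^2(f)$. Indeed, constants cancel in (8). If $\varphi$ is centered with small norm, then $G_c(\varphi)$ is small in $Q_c$-probability uniformly in $c$, and hence in $P_c$-probability by Lemma 1(i). By Lemma 2, we may therefore assume that $\varphi$ is tame.

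For $\xi\in\mathsf X^c$, define

$$D(\xi)=\sum_iH_{W_i}(X_i,\xi_i)^2,\qquad \Lambda(\xi)=\sum_i\log q(Y_i|W_i,\xi_i),\qquad \Phi(\xi)=\sum_i\varphi(W_i,\xi_i,Y_i).$$

*Step 1: bounds for the whole list.* Work under $Q_c$, extended by the seed, and condition on $(t,X,W,\omega)$. The list is then fixed (take it to be empty if $\theta\notin\Theta$). The $Y_i$ are independent with densities $q(\cdot|W_i,X_i)$. For fixed $\xi$,

$$E\exp\big[\tfrac12\{\Lambda(\xi)-\Lambda(X)\}\big]=\prod_i\{1-H_{W_i}(X_i,\xi_i)^2\}\le e^{-D(\xi)}.$$

Next, $e^u\le1+u+e^Cu^2$ for $|u|\le C$. Together with (5), this gives a constant $C'$ such that

$$E\exp[\pm\{\Phi(\xi)-\Phi(X)\}]\le e^{C'D(\xi)}.$$

By Markov's inequality and a union bound, with $Q_c$-probability at least $1-3/c$, every $\xi\in\mathcal L_c$ satisfies

$$D(\xi)\le\tfrac12\{\Lambda(X)-\Lambda(\xi)\}+b_c+\log c, \tag{9}$$

$$|\Phi(\xi)-\Phi(X)|\le C'D(\xi)+b_c+\log c. \tag{10}$$

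By contiguity, the same event has $P_c$-probability tending to one.

*Step 2: stationarity makes the displacement small.* From now on, let $\xi$ be the first member of the list within $1/c$ of $X'$. The bound on $\ell$ in (A4), applied at $X'$ by stationarity and contiguity, gives $\Lambda(\xi)-\Lambda(X')=O_P(1)$. (If $\mathsf X$ is finite, then $\xi=X'$.) Put

$$T=\frac{\Lambda(X)-cE\log q}{\sqrt c},\qquad T'=\frac{\Lambda(X')-cE\log q}{\sqrt c}.$$

These variables have the same law. They are tight by (A3) and contiguity. Since $b_c=o(\sqrt c)$, inequality (9) gives

$$T-T'\ge 2c^{-1/2}D(\xi)-o_P(1)\ge-o_P(1).$$

The bounded variable $\arctan T-\arctan T'$ has mean zero, and its negative part tends to zero in mean. So it tends to zero in $L^1$, and tightness gives $T-T'=o_P(1)$. Consequently $D(\xi)=o_P(\sqrt c)$.

Now (10) gives $\Phi(\xi)-\Phi(X)=o_P(\sqrt c)$, while $|\Phi(X')-\Phi(\xi)|\le C$ by (5). This proves (8). $\square$

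**Proof of Theorem 1.** *Parts (a) and (b).* By stationarity and the triangle inequality, (8) extends to a fixed number of frugal moves. Take $\varphi=S^*$ in Lemma 1(iii). By Proposition 2, $R_c$ changes $Z_c$ by $o_P(1)$.

Choose $a\in\mathbb R^k$ to maximize

$$\frac{\operatorname{Var}(a^TZ)}{\operatorname{Var}\{a^T(Z+V)\}}=1-\frac{a^T(J^*)^{-1}a}{a^TI^{-1}a}.$$

The maximum is $\rho^*$. Let $g(\tau)$ be $a^T\tau$ truncated to $[-M,M]$ and divided by $2M$, and put $\kappa(z)=Eg(z+V)$. Both functions are bounded and Lipschitz, and $Eg(Z+V)=0$. For large $M$,

$$E\kappa(Z)^2\big/Eg(Z+V)^2>\rho^*-\varepsilon/2. \tag{11}$$

In $L^2(\pi_c)$, put $g_c=g(\tau)-\pi_cg(\tau)$, $\kappa_c=\kappa(Z_c)$ and $e_c=g_c-\kappa_c$. By Lemma 1(iii), in probability,

$$\|g_c\|^2\to Eg(Z+V)^2,\qquad\|\kappa_c\|^2\to E\kappa(Z)^2,\qquad\langle\kappa_c,e_c\rangle\to0.$$

The mean squared change in $\kappa_c$ under the move tends to zero. By Jensen's inequality, both $R_c$ and its adjoint therefore fix $\kappa_c$ up to $o_P(1)$ in norm. Hence

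$$\langle g_c,K_cg_c\rangle=\langle g_c,R_cg_c\rangle=\|\kappa_c\|^2+\langle e_c,R_ce_c\rangle+o_P(1).$$

If $R_c$ is positive, the second term on the right is nonnegative. For any move it is at least $-\|e_c\|^2=\|\kappa_c\|^2-\|g_c\|^2+o_P(1)$. By (11), with probability tending to one, $\alpha(g_c)\ge\rho^*-\varepsilon$ in the first case and $\alpha(g_c)\ge2\rho^*-1-\varepsilon$ in the second. If $R_c$ is reversible, so is $K_c$, and (3) gives the statements about rates.

*Part (c).* If $\mathsf X$ is finite, then $J^*=J$, and the identity map works by Proposition 1. Otherwise, take $v_1,\dots,v_k\in\mathcal V$ and set

$$h_\theta(w,u)=u+\sum_j(\theta_j-\theta_{0j})v_j(w,u) \tag{12}$$

on a ball about $\theta_0$ on which the perturbation has Lipschitz constant at most $1/2$ in $u$. Use the identity for other $\theta$. This reparametrization is frugal.

The square root of the density of $(W,U,Y)$ is $\mathcal T_\theta f_\theta^{1/2}$, where

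$$(\mathcal T_\theta F)(w,u,y)=F(w,h_\theta(w,u),y)\,|\det\nabla_uh_\theta|^{1/2}.$$

The operators $\mathcal T_\theta$ are $L^2$ isometries and converge strongly to the identity as $\theta\to\theta_0$. By (A4), $\theta\mapsto\mathcal T_\theta f^{1/2}$ is differentiable in $L^2$ at $\theta_0$, with partial derivatives $\frac12f^{1/2}Av_j$. Writing

$$\mathcal T_\theta f_\theta^{1/2}=\mathcal T_\theta(f_\theta^{1/2}-f^{1/2})+\mathcal T_\theta f^{1/2}$$

shows that the new family satisfies (A1) with score $(S_j+Av_j)_{j\le k}$. The observed-data model is unchanged. By the definition of $S^*$, this score can be made arbitrarily close to $S^*$ in $L^2$. Proposition 1 now gives the first assertion.

For the second, replace $\theta_0$ in (12) by a rational point $a$. Restrict the $v_j$ to a countable set built from a countable generating algebra for $w$ and from countable $C^1$-dense sets of fields on balls. This gives countably many maps. If $\theta_0$ lies in the ball attached to one of them, the within-component change $u\mapsto h_{\theta_0}(w,u)$ puts that map in the form (12), with fields $v_j\circ h_{\theta_0}^{-1}$. These tend to $v_j$ in $C^1$ as $a\to\theta_0$. At every $\theta_0$, therefore, $\rho^*$ is the infimum of the limiting rates of those maps whose balls contain $\theta_0$.

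These rates are Borel functions of $\theta_0$, since information matrices are determined by limits of rescaled Hellinger distances. Partition $\Theta$ according to the first map that comes within $\varepsilon$ of $\rho^*$. By inner regularity, finitely many disjoint compact subsets of the cells carry all but $\varepsilon$ of the given measure. Use the corresponding maps on disjoint neighborhoods of these sets, and the identity elsewhere. This suffices, because the limiting rate depends only on $h_\theta$ near $\theta_0$.

*Part (d).* Draw $\theta'$ independently from its marginal posterior. Let $p_\theta^i$ be the density of $X_i$ given $(\theta,O_i)$. Independently for each $i$, keep $X_i$ with probability $\min\{1,p_{\theta'}^i(X_i)/p_\theta^i(X_i)\}$. Otherwise draw $X_i'$ from the density proportional to $(p_{\theta'}^i-p_\theta^i)_+$. This is the usual maximal coupling, which is symmetric, so the move is reversible. Its square is positive and still produces independent values of $\theta$. Thus $\rho_c=0$.

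Given $(O,\theta,\theta')$, the expected number of changed groups is at most $N(\theta)+N(\theta')$, where $N(\theta)=\sum_i\|p_\theta^i-p_{\theta_0}^i\|_{\rm TV}$. Uniformly for bounded $t$, (A1) gives

$$EN(\theta_0+t/\sqrt c)\le2c\,\|f_{\theta_0+t/\sqrt c}-f\|_{\rm TV}=O(\sqrt c).$$

By contiguity and stationarity, the squared move changes $O_P(\sqrt c)$ groups. If $\mathsf X=\mathbb R^d$, then also $\max_i|X_i'|\le c^{2/\eta}$ with probability tending to one. List all ways of replacing at most $\sqrt{c\log c}$ of the $X_i$ by points of a $1/c$-net of that ball, or by points of $\mathsf X$ in the finite case. The logarithm of the length of this list is $O(\sqrt c\,(\log c)^{3/2})$. $\square$

### 3.2. Applications

When $\mathsf X$ is finite, $J^*=J$. Theorem 1 and Proposition 1 then give the following.

**Corollary 1.** *In a regular model with finite latent space, such as a regular finite mixture, every positive frugal move has $\rho_-$ at least as large as the limiting rate of the ordinary Gibbs sampler.*

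For the rest of the article, $\mathsf X=\mathbb R$ and $W$ is absent. Suppose that a component $S_j$ of the score depends on $x$ alone. It is orthogonal to every $r$ in (6). Its projection is therefore $\psi^\sharp$, where $\psi$ is the weak solution with $\|\psi^\sharp\|<\infty$ of

$$\psi-p^{-1}\big(p\,\psi'/\iota\big)'=S_j. \tag{13}$$

The corresponding vector field is $v=\psi'/\iota$. Thus the optimal direction of reparametrization is found by solving one linear differential equation.

If $k=1$ and $S$ is a smooth function of $x$, then $J-I=E\operatorname{Var}(S|Y)$ and $J-J^*=\sup_v(EvS')^2/E(Av)^2$. The inequality $I\le J^*$ is then a weighted van Trees inequality (see Gill and Levit, 1995), and $\rho^*$ measures its slack. Equality is exceptional.

**Corollary 2.** *Consider a regular model with scalar $X$ and no $W$, in which the law of $Y$ given $X$ does not depend on $\theta$. If $\rho^*=0$, then $\{q(\cdot|x)\}$ is a one-parameter exponential family.*

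**Proof.** If $\rho^*=0$, then $J^*=I$, so $S_1^*=E(S_1|Y)=:T(Y)$. This function is nonconstant because $I$ is nonsingular. Also $S_1^*=\psi(x)+v(x)\ell(x,y)$. Hence $v\ne0$ almost everywhere, and $\ell(x,y)=a(x)T(y)+b(x)$ almost everywhere for some functions $a$ and $b$. Evaluating at two typical points $y$ with different values of $T$ shows that $a$ and $b$ may be taken continuous. Now integrate in $x$. $\square$

In the following examples, take a proper prior with a continuous positive density. Conditions (A1), (A3) and (A4) follow from the explicit densities. Condition (A2) follows from the Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1), with the required uniformly consistent tests supplied by the empirical distribution function.

We use one consequence of (13). If $X\sim\mathrm N(\mu,\sigma^2)$, $\iota$ is constant, and $S_j$ is a multiple of the Hermite polynomial of degree $n$ in $(x-\mu)/\sigma$, then

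$$\psi=S_j\big/\{1+n/(\iota\sigma^2)\}. \tag{14}$$

**Example 1 (location models).** Let $X\sim\mathrm N(\theta,\sigma^2)$ with $\sigma$ known, and let $Y=X+\epsilon$. Suppose that $\epsilon$ is independent of $X$ and follows a known finite mixture of normals, with Fisher information $\iota$. By (14), $J^*=(\sigma^2+1/\iota)^{-1}$, so

$$\rho^*=1-I\,(\sigma^2+1/\iota).$$

This is the relative slack in the inequality of Stam (1959). It vanishes for normal errors, as in Section 1.

It can also be arbitrarily close to one. Take $\sigma=1$ and $\epsilon\sim\delta\,\mathrm N(0,\delta^2)+(1-\delta)\,\mathrm N(0,1/\delta)$. Convexity of Fisher information gives $I\le2\delta$. The bound $\iota\ge\{Eg'(\epsilon)\}^2/Eg(\epsilon)^2$ with $g(u)=\sin(u/\delta)$ gives $\iota\ge e^{-1}$. Hence $\rho^*\ge1-8\delta$, and every reversible frugal move has $\rho_-\ge1-16\delta$. Here a fast reparametrization cannot be frugal. This gives a theoretical reason for transformations that adapt to the individual responses, such as those of Christensen et al. (2006).

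**Example 2 (the one-way model).** In (1), let $m\ge2$ and $\theta=(\mu,\log\sigma^2,\log\sigma_e^2)$. Then $1/(\iota\sigma^2)=\beta/(1-\beta)$. The first two scores are multiples of Hermite polynomials of degrees 1 and 2. The third is of the type $r$ in (6), so it already belongs to $\mathcal N$. Therefore

$$J^*=\operatorname{diag}\Big(\frac{1-\beta}{\sigma^2},\ \frac{1-\beta}{2(1+\beta)},\ \frac m2\Big).$$

The group mean and the within-group sum of squares are independent and sufficient, which gives

$$I=\frac{1-\beta}{\sigma^2}\ \oplus\ \frac12\begin{pmatrix}(1-\beta)^2&\beta(1-\beta)\\ \beta(1-\beta)&\beta^2+m-1\end{pmatrix}.$$

The matrix $J^*-I$ has rank one. Hence

$$\rho^*=\operatorname{tr}\{(J^*)^{-1}(J^*-I)\}=\beta^2+\frac{1-\beta^2}{m}.$$

In these two examples the optimal vector fields are affine. In general, restricting to affine transformations can forfeit almost all of the possible gain. Call a reparametrization *affine* if $X_i=a(\theta)+b(\theta)U_i$ for fixed $C^1$ functions $a$ and $b>0$. This includes centering, non-centering, and partial non-centering of location and scale.

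**Corollary 3.** *Let $X\sim\mathrm N(\theta,1)$ and $Y|X\sim\mathrm{Poisson}(e^{\sigma X})$, with $\sigma$ known. For every $\varepsilon>0$, there are $\theta_0$ and $\sigma$ such that every affine reparametrization has limiting rate at least $1-\varepsilon$, while some smooth groupwise reparametrization that ignores $Y$ has limiting rate at most $\varepsilon$.*

**Proof.** Here $S=x-\theta_0$ and $\iota=\sigma^2e^{\sigma x}$, so

$$J(v):=E(S+Av)^2=E(S+v'-Sv)^2+\sigma^2E(v^2e^{\sigma X}). \tag{15}$$

Put $X_+=\max(X,0)$ and

$$\gamma=\operatorname{Var}E(S|X_+)=E(S^2;X>0)+\frac{\{E(S;X>0)\}^2}{\Pr(X\le0)}.$$

This is positive, does not depend on $\sigma$, and tends to zero as $\theta_0\to-\infty$. Fix $\theta_0$ with $\gamma<\varepsilon$, and let $\sigma\to\infty$.

For $v\in C_c^\infty(-\infty,0)$, the last term in (15) tends to zero. The orthogonal complement in $L^2(p)$ of the corresponding functions $v'-Sv=(pv)'/p$ consists of the functions of $X_+$. Thus $\limsup J^*\le\gamma$.

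On the other hand, $\sigma^{-1}\log(1+Y)-X_+\to0$ in probability. For bounded continuous $g$, it follows that

$$\liminf I\ge2E\{Sg(X_+)\}-Eg(X_+)^2.$$

The supremum of the right side over $g$ is $\gamma$. Since $I\le J^*$, both tend to $\gamma$, and $\rho^*\to0$. Theorem 1(c) supplies the fast parametrization.

An affine reparametrization gives a $C^1$ family with continuous information, so it satisfies (A1) (van der Vaart, 1998, Lemma 7.6). Its score is $S+Av$ for an affine function $v$. By Proposition 1, its limiting rate is $1-I/J(v)$. On the two-dimensional space of affine functions,

$$E(v'-Sv)^2\le C\,E(v^2;X>0),$$

where $C$ depends only on $\theta_0$. Since $ES^2=1$, (15) gives

$$J(v)\ge\min_{u\ge0}\{(1-u)^2+\sigma^2u^2/C\}=\frac{\sigma^2}{\sigma^2+C}.$$

Every affine limiting rate is therefore at least $1-I(1+C/\sigma^2)$, which tends to $1-\gamma>1-\varepsilon$. $\square$
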